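# Exact Timescale Separation Thresholds for Interconnected Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow fixed-point iteration coupled to a fast one converges if the two converge separately and the slow step is small enough. Carnevale, Bastianello, Schenato, Notarstefano and Carli recently gave a sufficient bound on this step in terms of standard operator constants. Under the same deterministic assumptions, we find the necessary and sufficient bound in closed form, together with the exact worst-case rate for every step. The threshold scales as the square root of the slow contraction margin, whereas the earlier bound is linear in it. A linear system with two slow and two fast states attains the worst case. The square-root law persists in arbitrary norms. For random operators, we obtain the exact mean-square threshold and, under first-moment contraction, the best bound expressible through the static coupling gain. Feedback optimization is treated as an application.

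## I. Introduction

Many algorithms in optimization and control update a decision variable $x_t\in\mathbb R^n$ using an auxiliary state $z_t\in\mathbb R^m$ that has not yet settled. They take the form

$$x_{t+1}=x_t+\delta\,\mathcal S(x_t,z_t),\qquad z_{t+1}=\mathcal F(x_t,z_t),\tag{1}$$

where $\delta>0$ sets the speed of the *slow* state $x_t$ relative to the *fast* state $z_t$. Singular perturbation theory [2] studies (1) through two simpler systems. In the boundary layer system, $x$ is frozen. In the reduced system $x_{t+1}=x_t+\mathcal R(x_t)$, the fast state is always at equilibrium.

In continuous time, explicit separation conditions come from composite Lyapunov functions [3], [5] or from contraction theory [4]. For sampled-data equilibrium seeking, a comparison matrix gives a bound proportional to the contraction margin of the algorithm [6, Lemma 2]. Two-timescale stochastic approximation also deals with contractive and nonexpansive maps [7], [8], but its main concern is the decay of noise under vanishing steps.

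The starting point of this paper is the work of Carnevale *et al.* [1]. Their Theorems 1–3 prove linear convergence for $\delta<\min\{\bar\delta,1\}$, where

$$\bar\delta=\frac{c_S}{\kappa\,(c_S+L_{\mathcal R})},\qquad \kappa:=\frac{L_{\rm FIX}L_{\mathcal S}}{1-c_F}.\tag{2}$$

Here $1-c_S$ and $c_F$ are the rates of the reduced and boundary layer systems, and the other constants are Lipschitz constants recalled below. We call $\kappa$ the coupling gain. Condition (2) is only sufficient, and we ask how much separation the assumptions of [1] actually require.

Our answers are as follows.

First, for a contractive reduced operator, we determine the exact threshold and the exact worst-case rate (Theorem 1). As $c_S\to0$, the threshold behaves as $\sqrt{2c_S}/\kappa$, while (2) behaves as $c_S/(\kappa L_{\mathcal R})$.

Second, for an $\alpha$-averaged and $\mu$-metrically subregular reduced operator, the exact threshold is $1/(\alpha(1+2\kappa\mu))$ (Theorem 2). In this case (2) is of order $\mu^{-2}$. Both improved orders remain valid for norms that do not come from an inner product (Theorem 3).

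Third, the same thresholds and rates are exact for random operators that contract in mean square (Theorem 4). Under the weaker hypotheses of [1, Theorem 3], we find the best bound in terms of $\kappa$, $\alpha$, $\mu$ and $L_{\mathcal R}$. It is at least half the deterministic threshold (Theorem 5).

The proofs borrow several ideas. We use quadratic constraints as in [9], a lossless S-procedure argument in the manner of [11], [12], and the planar reduction behind scaled relative graphs [13], [14]. Theorem 3 adapts the two-index recursions for Krasnosel'skiĭ–Mann iterations in [15], [16]. A related square-root tolerance is known for gradient descent with sector-bounded gradients and memoryless relative errors [10, Proposition 1.4]. In (1) the error has memory, and a lower bound has to realize it by a fast operator.

Section II states the assumptions and the planar problem to which the analysis reduces. Sections III and IV treat the two deterministic cases, Section V random operators, and Section VI feedback optimization. Section VII concludes, and the appendix contains the deferred proofs.

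*Notation.* The spaces $\mathbb R^n$ and $\mathbb R^m$ carry norms $\|\cdot\|_S$ and $\|\cdot\|_F$, with point-to-set distances $d_S$ and $d_F$. Except in Theorem 3, these norms come from inner products, as in [1]. We omit their subscripts and identify $\mathbb R^2$ with $\mathbb C$. A subscript $+$ denotes the value after one step.

## II. Technical Assumptions and Problem Formulation

Assumptions 1–7 are those of [1], with the same numbering. They are required for all $x,x'\in X$ and $z,z'\in Z$, with $c_F\in(0,1)$ and positive Lipschitz constants.

**Assumption 1** (Invariance). The sets $X\subseteq\mathbb R^n$ and $Z\subseteq\mathbb R^m$ are nonempty and closed, $\mathcal F(x,z)\in Z$, and $x+\delta\mathcal S(x,z)\in X$ for $\delta\in[0,1]$.

**Assumption 2** (Fast equilibria). Each $\mathcal F(x,\cdot)$ has a nonempty closed set $Z_{\rm FIX}(x)\subseteq Z$ of fixed points, and $d_F(\bar z,Z_{\rm FIX}(x'))\le L_{\rm FIX}\|x-x'\|$ for $\bar z\in Z_{\rm FIX}(x)$.

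**Assumption 3** (Fast contraction). $d_F(\mathcal F(x,z),Z_{\rm FIX}(x))\le c_F\,d_F(z,Z_{\rm FIX}(x))$.

**Assumption 4** (Reduced operator). On $Z_{\rm FIX}(x)$, the map $\mathcal S(x,\cdot)$ takes a single value $\mathcal R(x)$.

**Assumption 5** (Lipschitz bounds). $\|\mathcal S(x,z)-\mathcal S(x,z')\|\le L_{\mathcal S}\|z-z'\|$ and $\|\mathcal R(x)-\mathcal R(x')\|\le L_{\mathcal R}\|x-x'\|$.

We call $\delta>0$ *admissible* if $x+\delta\mathcal S(x,z)\in X$ on $X\times Z$. Every $\delta\le1$ is admissible, and so is every $\delta$ when $X=\mathbb R^n$.

Put $g:=L_{\rm FIX}L_{\mathcal S}=\kappa(1-c_F)$ and $X_{\rm fix}:=\{x\in X:\mathcal R(x)=0\}$. This closed set will always be nonempty. We measure the errors by

$$a:=d_S(x,X_{\rm fix}),\qquad w:=L_{\mathcal S}\,d_F(z,Z_{\rm FIX}(x)),\qquad \mathcal E:=\big(a^2+w^2/L_{\mathcal S}^2\big)^{1/2}.$$

The quantity $\mathcal E_t$ is the one bounded in [1, Theorems 1 and 2].

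Let $\bar x$ be a point of $X_{\rm fix}$ nearest to $x$, and write $y:=x-\bar x$, $v:=\mathcal R(x)$ and $u:=\mathcal S(x,z)$. As in the proofs of [1], every admissible $\delta$ gives

$$\|u-v\|\le w,\qquad a_+\le\|y+\delta u\|,\qquad w_+\le c_Fw+\delta g\|u\|.\tag{3}$$

The first inequality follows from Assumptions 4 and 5, and the second from $\bar x\in X_{\rm fix}$. For the third, apply Assumption 2 to a point of $Z_{\rm FIX}(x)$ nearest to $z_+$. This yields $d_F(z_+,Z_{\rm FIX}(x_+))\le d_F(z_+,Z_{\rm FIX}(x))+L_{\rm FIX}\delta\|u\|$, and Assumption 3 finishes the estimate.

Our extremal examples are the *planar systems* on $X=Z=\mathbb C$ given by

$$\mathcal S(x,z)=kx+h(z-L_{\rm FIX}x),\qquad \mathcal F(x,z)=L_{\rm FIX}x+\beta(z-L_{\rm FIX}x).\tag{4}$$

If $|k|\le L_{\mathcal R}$, $|h|\le L_{\mathcal S}$ and $|\beta|\le c_F$, they satisfy Assumptions 1–5 with $Z_{\rm FIX}(x)=\{L_{\rm FIX}x\}$ and $\mathcal R(x)=kx$.

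Let $K$ be a nonempty compact subset of $\{k\in\mathbb C:\operatorname{Re}k<0\}$, and consider the inequality

$$(|\lambda|-c_F)\,|\lambda-1-\delta k|\le\delta g\,|\lambda-1|.\tag{5}$$

The numbers $\lambda\in\mathbb C$ that satisfy (5) for some $k\in K$ form a nonempty compact set $\Lambda$. Define

$$\rho_K(\delta):=\max_{\lambda\in\Lambda}|\lambda|,\qquad \delta_K:=\min_{k\in K}\frac{-2\operatorname{Re}k}{|k|\,(|k|+2\kappa)},\qquad \nu_K:=\min_{k\in K}(-\operatorname{Re}k).\tag{6}$$

A point $\lambda$ at which (5) is strict for some $k\in K$ is interior to $\Lambda$, so $|\lambda|<\rho_K(\delta)$. In particular,

$$\rho_K(\delta)>c_F\qquad\text{and}\qquad\rho_K(\delta)>|1+\delta k|\quad\text{for all }k\in K.\tag{7}$$

**Lemma 1** (Planar threshold). *We have $\rho_K(\delta)<1$ if and only if $\delta<\delta_K$, and $\rho_K(\delta)>1$ if $\delta>\delta_K$. Moreover,*

$$\tfrac1{13}\min\{1-c_F,\delta\nu_K\}\le1-\rho_K(\delta)\le\min\{1-c_F,\delta\nu_K\},$$

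*where the left inequality holds for $\delta\le\delta_K/2$ and the right one for all $\delta>0$.*

The proof is in Appendix A.

## III. Deterministic Framework: Contractive Case

**Assumption 6** (Contractive reduced system). The map $x\mapsto x+\mathcal R(x)$ is $(1-c_S)$-Lipschitz on $X$, with $c_S\in(0,1)$.

By Assumption 1 this map sends $X$ into itself, so $X_{\rm fix}=\{x_\star\}$. We take $L_{\mathcal R}\ge c_S$, which is automatic unless $X$ is a single point.

The bound (2) assumes the least progress of the slow state and the largest displacement of the fast target at the same time. In an inner product space, a long slow step forces additional progress. The next lemma captures this trade-off without loss. It concerns nonempty regions

$$K=\{k\in\mathbb C:\ |k+b_1|\le b_2,\ \ \ell_1\le|k|\le\ell_2\},\qquad b_1\ge b_2>0,\quad \ell_1>0,\tag{8}$$

and pairs of vectors that obey the corresponding constraints

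$$\|v+b_1y\|\le b_2\|y\|,\qquad \ell_1\|y\|\le\|v\|\le\ell_2\|y\|.\tag{9}$$

**Lemma 2** (Lossless quadratic inequality). *Let $K$ be as in (8), let $\delta>0$, and put $\rho=\rho_K(\delta)$ and $\theta=\delta g/(\rho-c_F)$. There is $p>0$ such that*

$$\|y+\delta u\|^2-\rho^2\|y\|^2+p\big(\theta^2\|u\|^2-\|u-v\|^2\big)\le0$$

*for all vectors $y,v,u$ of any real Hilbert space for which (9) holds.*

The proof is in Appendix B. We can now state the main result.

**Theorem 1** (Exact timescale separation I). *Let $K=\{k:|1+k|\le1-c_S,\ |k|\le L_{\mathcal R}\}$ and $\sigma=c_S(2-c_S)$, and define*

$$\delta_\star:=\frac{s_\star^2+\sigma}{s_\star(s_\star+2\kappa)},\qquad s_\star:=\min\Big\{L_{\mathcal R},\ 2-c_S,\ \frac{\sigma+\sqrt{\sigma^2+4\kappa^2\sigma}}{2\kappa}\Big\}.\tag{10}$$

*(i) Under Assumptions 1–6 and for every admissible $\delta$, all trajectories of (1) satisfy*

$$\mathcal E_t\le C\,\rho_K(\delta)^t\,\mathcal E_0,\qquad t\in\mathbb N,$$

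*where $C$ depends only on $\delta$ and the constants in the assumptions.*

*(ii) For every $\delta>0$, some planar system satisfies the same assumptions with the same constants and has a trajectory with $d_S(x_t,X_{\rm fix})=\rho_K(\delta)^t$.*

*(iii) We have $\delta_K=\delta_\star$. Hence the assumptions guarantee convergence if and only if $\delta<\delta_\star$, and convergence is then linear. For $\delta>\delta_\star$ they allow exponential divergence.*

The proof is in Appendix C.

**Remark 1** (Comparison with (2)). Whenever $\bar\delta<1$, we have $\delta_\star>\bar\delta$. Indeed, $s_\star\le\min\{L_{\mathcal R},2-c_S\}$ gives

$$\bar\delta\,s_\star(s_\star+2\kappa)<s_\star^2+\frac{2c_Ss_\star}{c_S+s_\star}\le s_\star^2+\sigma .$$

If $c_S\to0$ with the other constants fixed, the third entry in (10) is eventually the smallest, and

$$\delta_\star=\frac{2}{1+\sqrt{1+4\kappa^2/\sigma}}\sim\frac{\sqrt{2c_S}}{\kappa},\qquad \frac{\delta_\star}{\bar\delta}\sim L_{\mathcal R}\sqrt{\frac2{c_S}} .$$

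Since $\nu_K=c_S$, Lemma 1 shows that $\delta=\delta_\star/2$ gives $1-\rho_K=\Theta(c_S^{3/2})$ and that no choice of $\delta$ guarantees a better order. Steps below $\bar\delta$ guarantee only $O(c_S^2)$.

## IV. Deterministic Framework: Averaged and Metrically Subregular Case

**Assumption 7** (Averaged and subregular reduced system). The set $X_{\rm fix}$ is nonempty. For some $\alpha\in(0,1)$ and $\mu\ge1$, the map $x\mapsto x+\mathcal R(x)/\alpha$ is nonexpansive on $X$, and $d_S(x,X_{\rm fix})\le\mu\|\mathcal R(x)\|$.

We take $1/\mu\le\min\{L_{\mathcal R},2\alpha\}$, which is automatic unless $X_{\rm fix}=X$. In [1], this case is handled by inserting $c_S=1-\sqrt{1-(1-\alpha)/(\alpha\mu^2)}$ into (2). The exact threshold is simpler and does not involve $L_{\mathcal R}$.

**Theorem 2** (Exact timescale separation II). *Statements (i)–(iii) of Theorem 1 hold with Assumption 7 in place of Assumption 6, with $K=\{k:|k+\alpha|\le\alpha,\ 1/\mu\le|k|\le L_{\mathcal R}\}$, and with*

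$$\delta_\star:=\frac1{\alpha\,(1+2\kappa\mu)}.\tag{11}$$

The proof is in Appendix C.

**Remark 2** (Size of the gain). As $\mu\to\infty$, we have $\delta_\star/\bar\delta\sim L_{\mathcal R}\mu/(1-\alpha)$. For example, $\alpha=1/2$, $\mu=100$, $\kappa=10$ and $L_{\mathcal R}=1$ give $\bar\delta\approx5\cdot10^{-6}$ and $\delta_\star\approx10^{-3}$. Here $\nu_K=1/(2\alpha\mu^2)$, so by Lemma 1 the best guaranteed value of $1-\rho_K$ is $\Theta(\mu^{-3})$. Steps below $\bar\delta$ give $O(\mu^{-4})$.

The exact constants above rely on the inner product, but their orders of magnitude do not.

**Theorem 3** (Arbitrary norms). *Let Assumptions 1–5 hold for arbitrary norms, and let $\delta$ be admissible. Suppose that either*

*(a) Assumption 6 holds, $\delta<1$, and $\delta\kappa\big(1+2/\sqrt{c_S(1-\delta)}\big)<1$; or*

*(b) Assumption 7 holds, $\alpha\delta<1$, and $\delta\kappa\big(3+16\alpha\mu/(1-\alpha\delta)\big)<1$.*

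*Then there are $C>0$ and $\rho\in(0,1)$ such that $\mathcal E_t\le C\rho^t\mathcal E_0$ along all trajectories.*

The proof is in Appendix D. As $c_S\to0$, the bound in (a) is asymptotic to $\delta_\star/(2\sqrt2)$. Since $3\le6\alpha\mu$, condition (b) holds for all $\delta\le\delta_\star/11$. The Euclidean examples of Theorems 1 and 2 therefore show that both orders are optimal.

## V. Stochastic Scenario

Let $(r_t)$ be an i.i.d. sequence with values in a set $\mathcal D$. For Borel operators and a deterministic initial state, consider

$$x_{t+1}=x_t+\delta\,\mathcal S(x_t,z_t,r_t),\qquad z_{t+1}=\mathcal F(x_t,z_t,r_t).\tag{12}$$

In this section, $X_{\rm fix}:=\{x\in X:\mathcal R(x,r)=0\text{ for all }r\in\mathcal D\}$.

**Assumption 8** (Random interconnection of order $q$). Assumptions 1, 2, 4 and 5 hold for each $r\in\mathcal D$, with sets and constants independent of $r$, and

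$$\mathbb E\big[d_F(\mathcal F(x,z,r),Z_{\rm FIX}(x))^q\big]\le c_F^q\,d_F(z,Z_{\rm FIX}(x))^q .$$

**Assumption 9** (Random averaged and subregular reduced system). The set $X_{\rm fix}$ is nonempty, each map $x\mapsto x+\mathcal R(x,r)/\alpha$ is nonexpansive on $X$, and $d_S(x,X_{\rm fix})\le\mu\,\mathbb E\|\mathcal R(x,r)\|$. The constants are as in Section IV.

For $q=1$, these are the hypotheses of [1, Theorem 3]. For $q=2$, randomness changes neither the threshold nor the rate.

**Theorem 4** (Exact mean-square separation). *Let Assumption 8 hold with $q=2$, and let $\delta$ be admissible. Suppose that either*

*(a) $X_{\rm fix}=\{x_\star\}$ and $\mathbb E\|x+\mathcal R(x,r)-x_\star\|^2\le(1-c_S)^2\|x-x_\star\|^2$ on $X$; or*

*(b) Assumption 9 holds.*

*Take $K$ and $\delta_\star$ from Theorem 1 in case (a) and from Theorem 2 in case (b). Then $(\mathbb E\,\mathcal E_t^2)^{1/2}\le C\rho_K(\delta)^t\mathcal E_0$. Neither this rate nor the threshold $\delta_\star$ can be improved.*

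The proof is in Appendix E.

When $q=1$, the fast state may make rare and very large excursions. The following lemma quantifies their effect.

**Lemma 3** (Instability from rare excursions). *Let $\kappa,\delta>0$, and let $k$ be a complex random variable with finitely many values and $|k|\le L_{\mathcal R}$. Suppose that*

$$\kappa\delta\Big(1+\delta\,\mathbb E|k|\sum_{j\ge0}\big(\mathbb E|1+\delta k|\big)^j\Big)>1,\tag{13}$$

*where the sum may be infinite. Then, for every $c_F$ close enough to $1$, there is a random planar system with coupling gain $\kappa$ and reduced operator $x\mapsto kx$ that satisfies Assumption 8 with $q=1$ and has a trajectory with $\sup_t\mathbb E\,\mathcal E_t=\infty$.*

The proof is in Appendix F.

**Theorem 5** (First-moment separation). *Let $\delta_\star$ be given by (11). The equation*

$$\Psi(\delta):=\sqrt{1-\frac{\delta(1/\alpha-\delta)}{\mu^2}}+\frac{\kappa\delta^2}{\mu(1-\kappa\delta)}=1$$

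*has a unique root $\delta_1$ in $(0,1/\kappa)$, and the following statements hold.*

*(i) Under Assumption 8 with $q=1$ and Assumption 9, for every admissible $\delta<\delta_1$ there are $C>0$ and $\rho\in(0,1)$ such that $\mathbb E\,\mathcal E_t\le C\rho^t\mathcal E_0$. In particular, $\mathcal E_t\to0$ almost surely.*

*(ii) For every $\delta>\delta_1$, some system satisfying these assumptions with the same $\kappa,\alpha,\mu,L_{\mathcal R}$ has unbounded $\mathbb E\,\mathcal E_t$.*

*(iii) We have $\delta_\star/(1+\kappa\delta_\star)\le\delta_1\le\delta_\star$, where $\kappa\delta_\star<1/(2\alpha\mu)\le1$.*

The proof is in Appendix G. Part (ii) chooses $c_F$ near $1$. For a prescribed $c_F$, our results only place the threshold for convergence in mean in $[\delta_1,\delta_\star]$. The ratio of these endpoints is below $2$ and tends to $1$ as $\mu\to\infty$.

**Remark 3** (Where (2) is optimal). Corollary 1 of [1] replaces Assumption 9 by the condition $\mathbb E\|x+\mathcal R(x,r)-x_\star\|\le(1-c_S)\|x-x_\star\|$. If $c_S\le L_{\mathcal R}\le1$, this condition holds for $k\in\{\pm L_{\mathcal R}\}$ with $\mathbb Ek=-c_S$. For this $k$ and $\delta\le1$, condition (13) reads $\delta>\bar\delta$. Thus, in that setting, (2) is the best bound in terms of $\kappa,c_S,L_{\mathcal R}$ for convergence in mean.

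## VI. Application to Feedback Optimization

Consider a plant $z_{t+1}=f(z_t,x_t)$ with input $x_t\in\mathbb R^n$. Its steady-state map $z_{\rm ss}$ is $L_{\rm FIX}$-Lipschitz, and in Euclidean norms

$$\|f(z,x)-z_{\rm ss}(x)\|\le c_F\|z-z_{\rm ss}(x)\|.$$

Any relaxed controller $x_{t+1}=(1-\delta)x_t+\delta T(x_t,z_t)$ gives an instance of (1) with $\mathcal S(x,z)=T(x,z)-x$. If $T$ is Lipschitz in $z$ and satisfies Assumption 6 or 7 at steady state, then (10) or (11) provides its tuning rule. This applies to primal–dual and game-theoretic controllers, whose reduced dynamics can rotate.

For gradient controllers, more can be said. Let $z_{\rm ss}$ be differentiable, let the cost $\ell$ have an $L_\ell$-Lipschitz gradient, and consider

$$x_{t+1}=x_t-\delta\gamma\,\nabla z_{\rm ss}(x_t)\nabla\ell(z_t),\qquad z_{t+1}=f(z_t,x_t),\tag{14}$$

with $\gamma>0$. Put $\Phi=\ell\circ z_{\rm ss}$ and $\kappa_0=L_{\rm FIX}^2L_\ell/(1-c_F)$. Then $\mathcal R=-\gamma\nabla\Phi$ and $\kappa=\gamma\kappa_0$. The next statement is a discrete-time analogue of the gradient-flow condition in [5]. Its bound is the quotient in (6) evaluated at the real point $k=-\gamma L$.

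**Proposition 1.** *Let $\Phi$ be convex, with an $L$-Lipschitz gradient and an attained minimum $\Phi_\star$. Assume $\Phi(x)-\Phi_\star\ge\frac s2d_S(x,X_{\rm fix})^2$ for some $s>0$. If*

$$\delta\gamma<\frac{2}{L+2\kappa_0},$$

*then the trajectories of (14) satisfy $\mathcal E_t\le C\rho^t\mathcal E_0$ for some $C>0$ and $\rho\in(0,1)$.*

*Proof.* The descent lemma, (3) and convexity of the square give

$$\gamma\Phi(x_+)\le\gamma\Phi(x)-\delta\big(1-\tfrac{\delta\gamma L}2\big)\|u\|^2+\delta w\|u\|,\qquad w_+^2\le c_Fw^2+(1-c_F)\delta^2\kappa^2\|u\|^2 .$$

Hence $V=\gamma(\Phi-\Phi_\star)+w^2/(2g)$ satisfies

$$V_+-V\le-\delta\big(1-\tfrac{\delta\gamma L}2-\delta\kappa\big)\|u\|^2-\tfrac1{2\kappa}\big(w-\delta\kappa\|u\|\big)^2 .$$

The right side is a negative definite form in $(\|u\|,w)$. Convexity and quadratic growth give $\Phi-\Phi_\star\le2\|\nabla\Phi\|^2/s$, and (3) gives $\gamma\|\nabla\Phi\|\le\|u\|+w$. So $V$ is at most a constant times $\|u\|^2+w^2$, and it decays geometrically. The claim follows from $\frac s2a^2\le\Phi-\Phi_\star\le\frac L2a^2$. ∎

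This condition does not involve $s$. By comparison, the bounds on $\delta\gamma$ in [1, Proposition 1] are at most $2s/(\kappa_0L)$ under strong convexity and $s^2/(2\kappa_0L^2)$ under quadratic growth.

## VII. Conclusions

We determined the exact threshold and worst-case rate for the deterministic operator classes of [1] and for their mean-square counterparts. The admissible step scales as the square root of the slow contraction margin, and this order holds in every norm. Two exact values remain open: the threshold for arbitrary norms, and the first-moment threshold for a prescribed $c_F$.

## Appendix

Throughout the appendix, $c:=c_F$.

### A. Proof of Lemma 1

Since $0\notin K$, we have $1\notin\Lambda$. For $\lambda\ne1$ put $\omega=\delta/(\lambda-1)$. Then (5) reads $(|\lambda|-c)|1-k\omega|\le\delta g$, and

$$1-|\lambda|^2=\frac{\delta}{|\omega|^2}\,(-2\operatorname{Re}\omega-\delta).\tag{15}$$

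Suppose that $\lambda$ and $k\in K$ satisfy (5), and that $|\lambda|-c\ge(1-c)/\chi$ for some $\chi\ge1$. Then $|\omega-1/k|\le\chi\delta\kappa/|k|$, so

$$-2\operatorname{Re}\omega-\delta\ge\frac{-2\operatorname{Re}k-2\chi\delta\kappa|k|-\delta|k|^2}{|k|^2}\ge\frac{-2\operatorname{Re}k}{|k|^2}\Big(1-\frac{\chi\delta}{\delta_K}\Big).$$

Together with (15), this gives

$$1-|\lambda|^2\ge\frac{-2\delta\operatorname{Re}k}{|k\omega|^2}\Big(1-\frac{\chi\delta}{\delta_K}\Big).\tag{16}$$

If $\delta<\delta_K$, then (16) with $\chi=1$ rules out $|\lambda|\ge1$. Thus $\rho_K(\delta)<1$.

Now let $\delta\ge\delta_K$, and let $k$ attain the minimum that defines $\delta_K$. If $|1+\delta k|\ge1$, then $\rho_K(\delta)>1$ by (7). Otherwise $\tau:=-\operatorname{Re}(1/k)-\delta/2$ is positive. The choice $\omega=1/k+\tau$ gives $|\lambda|=1$ by (15), and

$$|1-k\omega|=\tau|k|=\frac{-2\operatorname{Re}k-\delta|k|^2}{2|k|}\le\delta\kappa .$$

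So (5) holds and $\rho_K(\delta)\ge1$. If $\delta>\delta_K$, then (5) is strict and $\rho_K(\delta)>1$.

The upper bound on $1-\rho_K$ follows from (7) and $|1+\delta k|\ge1+\delta\operatorname{Re}k$.

For the lower bound, let $\delta\le\delta_K/2$ and $\lambda\in\Lambda$. Either $1-|\lambda|\ge(1-c)/3$, or (16) applies with $\chi=3/2$. In the second case, $\kappa\delta_K<1$ gives $|k\omega|\le1+\chi\delta\kappa\le7/4$. Hence $1-|\lambda|^2\ge\frac8{49}\delta\nu_K$, and $1-|\lambda|\ge\frac4{49}\delta\nu_K\ge\frac1{13}\delta\nu_K$. ∎

### B. Proof of Lemma 2

Define

$$Q_1=\|y+\delta u\|^2-\rho^2\|y\|^2,\qquad Q_2=\theta^2\|u\|^2-\|u-v\|^2 .$$

Let $\mathcal C\subseteq\mathbb R^2$ be the set of values $(Q_1,Q_2)$ over all triples $(y,v,u)$ that satisfy (9), in all real Hilbert spaces. The forms $Q_1,Q_2$ and the squared constraints (9) are homogeneous and additive under orthogonal direct sums. Hence $\mathcal C$ is a convex cone.

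We claim that $\mathcal C$ does not meet $(0,\infty)^2$. Suppose that a triple has $Q_1,Q_2>0$. Taking its direct sum with a small multiple of a planar triple $(1,k',k')$, $k'\in K$, we may assume $y\ne0$. Rescale so that $\|y\|=1$. Let $v^\perp$ and $u^\perp$ be the components orthogonal to $y$, and set

$$k=\langle v,y\rangle+\mathrm i\|v^\perp\|,\qquad \zeta=\langle u,y\rangle+\mathrm i\|u^\perp\|,\qquad \lambda=1+\delta\zeta .$$

Then $k\in K$ by (9). Also $|\zeta|=\|u\|$, $|\zeta-k|\le\|u-v\|$, and $|\lambda|=\|y+\delta u\|>\rho$. Since $Q_2>0$, the point $\lambda$ lies in

$$\mathcal A=\{\lambda'\in\mathbb C:\ |\lambda'-1-\delta k|<\theta\,|\lambda'-1|\}.$$

This Apollonius region is a disc, a half-plane or the exterior of a disc, so it is connected. It also contains $1+\delta k$, whose modulus is below $\rho$ by (7). Therefore $\mathcal A$ contains a point of modulus exactly $\rho$. By the definition of $\theta$, inequality (5) is strict at that point, which forces its modulus to be below $\rho$. This contradiction proves the claim.

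Separating the two convex sets gives $p_1,p_2\ge0$, not both zero, such that $p_1Q_1+p_2Q_2\le0$ on $\mathcal C$. A triple $(0,0,u)$ with $u\ne0$ has $Q_1>0$, so $p_2\ne0$. A triple $(1,k',k')$ has $Q_2>0$, so $p_1\ne0$. Take $p=p_2/p_1$. ∎

### C. Proof of Theorems 1 and 2

*(i)* Both regions have the form (8). The parameters $(b_1,b_2,\ell_1,\ell_2)$ are $(1,1-c_S,c_S,L_{\mathcal R})$ in Theorem 1 and $(\alpha,\alpha,1/\mu,L_{\mathcal R})$ in Theorem 2. Apply Assumption 5 and Assumption 6 or 7 to the points $x$ and $\bar x$. Since $\mathcal R(\bar x)=0$, the pair $(y,v)$ satisfies (9). In the contractive case, the bound $\|v\|\ge c_S\|y\|$ comes from the triangle inequality.

Take $\rho,\theta,p$ from Lemma 2. By (3), $w_+\le cw+(\rho-c)\theta\|u\|$. The Cauchy–Schwarz inequality gives

$$w_+^2\le\rho\big(cw^2+(\rho-c)\theta^2\|u\|^2\big)=\rho^2w^2+\rho(\rho-c)\big(\theta^2\|u\|^2-w^2\big).$$

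Let $V=a^2+\dfrac{p\,w^2}{\rho(\rho-c)}$. Using $a=\|y\|$, the other two inequalities in (3), and Lemma 2, we obtain

$$V_+-\rho^2V\le\|y+\delta u\|^2-\rho^2\|y\|^2+p\big(\theta^2\|u\|^2-\|u-v\|^2\big)\le0 .\tag{17}$$

Since $V$ lies between two positive multiples of $\mathcal E^2$, statement (i) follows.

*(ii)* Choose $\lambda$ and $k\in K$ satisfying (5) with $|\lambda|=\rho$. Then $\lambda\ne1$ and $\rho>c$. In (4), take

$$\beta=\frac{c\lambda}{\rho},\qquad h=\frac{\lambda-1-\delta k}{\delta\zeta_0},\qquad\text{where}\quad\zeta_0=-\frac{L_{\rm FIX}(\lambda-1)}{\lambda-\beta}.$$

We have $|\beta|=c$ and $|\lambda-\beta|=\rho-c$, so (5) says exactly that $|h|\le L_{\mathcal S}$. Since $k\in K$, all the assumptions hold, with $X_{\rm fix}=\{0\}$.

In the variable $\zeta=z-L_{\rm FIX}x$, the system is

$$x_+=(1+\delta k)x+\delta h\zeta,\qquad \zeta_+=\beta\zeta-L_{\rm FIX}(x_+-x).$$

Substitution shows that $(x_t,\zeta_t)=\lambda^t(1,\zeta_0)$ is a trajectory.

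*(iii)* By (i), (ii) and Lemma 1, it remains to compute $\delta_K$. Write $s=|k|$.

In Theorem 1, $s$ ranges over $[c_S,\min\{L_{\mathcal R},2-c_S\}]$. The disc constraint reads $-2\operatorname{Re}k\ge s^2+\sigma$, and equality is attained for each such $s$. Thus $\delta_K$ is the minimum of $(s^2+\sigma)/(s^2+2\kappa s)$ over this interval. The derivative has the sign of $\kappa s^2-\sigma s-\kappa\sigma$. Its positive root is the third entry in (10), and it exceeds $\sqrt\sigma>c_S$. So the minimizer is $s_\star$.

In Theorem 2, $s$ ranges over $[1/\mu,\min\{L_{\mathcal R},2\alpha\}]$. The disc constraint reads $-2\operatorname{Re}k\ge s^2/\alpha$, again with equality attained. The function $s/(\alpha(s+2\kappa))$ is increasing, and its value at $1/\mu$ is (11). ∎

### D. Proof of Theorem 3

The estimates (3) hold in any norms. In case (a), set $\alpha=1$ and $\mu=1/c_S$. In both cases, $T(x)=x+\mathcal R(x)/\alpha$ is then nonexpansive, and $a\le\mu\|v\|$. With $\tau=\alpha\delta\in(0,1)$ and $\xi_t=x_t+u_t/\alpha$, we have

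$$x_{t+1}=(1-\tau)x_t+\tau\xi_t,\qquad\|\xi_t-T(x_t)\|\le w_t/\alpha .$$

*Choice of constants.* Define

- in case (a): $G=2/\sqrt{c_S(1-\tau)}$, $A=0$ and $\vartheta=c_S$;
- in case (b): $G=2+16\alpha\mu/(1-\tau)$, $A=\alpha\mu(G+2)$ and $\vartheta=1/A$.

In both cases $\vartheta\in(0,1)$, the hypothesis reads $\delta\kappa(1+G)<1$, and

$$G\ge(2A+2/\vartheta)\sqrt{\vartheta/(1-\tau)}.$$

Indeed, the right side equals $G$ in case (a) and $\sqrt{G^2-4}$ in case (b).

Let $\epsilon\in(0,1)$ solve $(1-\tau)\epsilon^2+\tau\vartheta\epsilon=\vartheta$. Put $\phi=1-\epsilon$, $\psi=1-\tau\epsilon$ and $M=G/\epsilon$. Expanding shows that

$$1-\tau+\tau\phi=\psi,\qquad \psi\big((1-\tau)\phi+\tau(1-\vartheta)\big)=\phi .\tag{18}$$

Since $\epsilon<\sqrt{\vartheta/(1-\tau)}$, we have $M>2A+2/\vartheta$. We can therefore fix $\rho\in(0,1)$ such that

$$c+\delta g(1+G)\le\rho,\qquad(1-\tau\vartheta)M+2\tau(\vartheta A+1)\le\rho M .\tag{19}$$

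If $\mathcal E_0=0$, the error stays zero by (3). Otherwise, multiply both norms by a common factor so that $\max\{w_0/\alpha,2a_0/G\}=1$. This changes none of the constants.

*Induction claim.* Write $\Sigma_{j,t}=\tau\sum_{l=j}^{t-1}\rho^l$. We prove that, for $0\le j\le t$,

$$w_t\le\alpha\rho^t,\tag{20}$$

$$\|x_t-x_j\|\le M\rho^j(1-\psi^{t-j})+\Sigma_{j,t},\tag{21}$$

$$\|\xi_t-x_j\|\le M\rho^j(1-\phi\psi^{t-j})+\Sigma_{j,t}+\rho^t .\tag{22}$$

Taking $j=t$ in (22) and using (20) gives

$$\|u_t\|\le\alpha(1+G)\rho^t,\qquad a_t\le\mu(\|u_t\|+w_t)\le\alpha\mu(G+2)\rho^t .\tag{23}$$

The theorem follows from (20), (23) and the normalization.

Inequalities (20) and (21) hold at $t=0$. Assume that they hold up to time $t$, and that (22) holds up to time $t-1$.

*Step 1: preliminary bounds.* For $\bar x\in X_{\rm fix}$ and $l\le t$, nonexpansiveness gives

$$\|\xi_l-\bar x\|\le\|x_l-\bar x\|+\rho^l,\qquad \|x_{l+1}-\bar x\|\le\|x_l-\bar x\|+\tau\rho^l .$$

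Choosing $\bar x$ nearest to $x_j$, and then nearest to $x_0$, we get

$$\|x_t-x_j\|\le2a_j+\Sigma_{j,t},\qquad\|\xi_t-x_0\|\le2a_0+\Sigma_{0,t}+\rho^t .\tag{24}$$

Next, for $j<t$,

$$\|\xi_t-\xi_j\|\le(1-\vartheta)\|x_t-x_j\|+\vartheta(2A\rho^j+\Sigma_{j,t})+\rho^j+\rho^t .\tag{25}$$

In case (a), this follows from contractivity of $T$. In case (b), use nonexpansiveness, and bound the fraction $\vartheta$ of $\|x_t-x_j\|$ by (24), with $a_j\le A\rho^j$ from (23).

*Step 2: proof of (22) at time $t$.* We use induction on $j$. The case $j=0$ follows from (24), because $2a_0\le G=M(1-\phi)$. For $j<t$, write

$$\xi_t-x_{j+1}=(1-\tau)(\xi_t-x_j)+\tau(\xi_t-\xi_j).$$

Insert (22) for $j$, then (25) and (21). Using (18) and $\Sigma_{j,t}=\tau\rho^j+\Sigma_{j+1,t}$, we obtain

$$\|\xi_t-x_{j+1}\|\le\rho^j\big[(1-\tau\vartheta)M+2\tau(\vartheta A+1)\big]-M\rho^j\phi\psi^{t-j-1}+\Sigma_{j+1,t}+\rho^t .$$

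By (19) and $\rho^j\ge\rho^{j+1}$, this implies (22) for $j+1$.

*Step 3: advancing time.* Inequality (20) at time $t+1$ follows from (3), (23) and (19). For $j\le t$, inequality (21) at time $t+1$ follows from

$$x_{t+1}-x_j=(1-\tau)(x_t-x_j)+\tau(\xi_t-x_j),$$

together with (21), (22) and the first identity in (18). For $j=t+1$ it is trivial. ∎

### E. Proof of Theorem 4

Fix $(x,z)$, and work in the Hilbert space of square-integrable $\mathbb R^n$-valued functions of $r$. Regard $y=x-\bar x$ as a constant function, and let $v=\mathcal R(x,\cdot)$ and $u=\mathcal S(x,z,\cdot)$.

The hypotheses give (9) in this space, with the parameters of Appendix C. In case (b), the lower bound uses $\|v\|_{L^2}\ge\mathbb E\|v\|$. The derivation of (3), followed by Minkowski's inequality, gives

$$\|u-v\|_{L^2}\le w,\qquad\|a_+\|_{L^2}\le\|y+\delta u\|_{L^2},\qquad\|w_+\|_{L^2}\le cw+\delta g\|u\|_{L^2}.$$

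The computation leading to (17) now yields $\mathbb EV_+\le\rho^2V$. Since $r_t$ is independent of $(x_t,z_t)$, this estimate can be iterated. Optimality holds because the deterministic examples of Appendix C are instances of (12). ∎

### F. Proof of Lemma 3

Take $L_{\rm FIX}=1$ and $h=L_{\mathcal S}=g=\kappa(1-c)$ in (4), so that $g\to0$ as $c\to1$. Let $r_t=(k_t,\beta_t)$ have independent components. The variable $k_t$ has the law of $k$. The variable $\beta_t$ equals $c/\epsilon$ with probability $\epsilon$ and $0$ otherwise. Assumption 8 then holds with $q=1$ for every $\epsilon\in(0,1)$.

With $e=g(z-x)$, the dynamics are

$$\begin{bmatrix}x_{t+1}\\e_{t+1}\end{bmatrix}=A(k_t)\begin{bmatrix}x_t\\e_t\end{bmatrix}+\begin{bmatrix}0\\\beta_te_t\end{bmatrix},\qquad A(k)=\begin{bmatrix}1+\delta k&\delta\\-\delta gk&-\delta g\end{bmatrix}.$$

Let $H_j$ be the $(2,2)$ entry of $A(k_{j-1})\cdots A(k_0)$. Then $H_0=1$ and $H_1=-\delta g$. For fixed $j\ge2$ and $g\to0$,

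$$H_j=-\delta^2g\,k_{j-1}\prod_{l=1}^{j-2}(1+\delta k_l)+O(g^2).$$

Choose $N\ge2$ such that (13) holds with the sum truncated at $j=N-2$. Since $c=1-g/\kappa$, for all small $g$ we have

$$c\sum_{j=0}^N\mathbb E|H_j|=1+g\Big(\delta+\delta^2\,\mathbb E|k|\sum_{j=0}^{N-2}(\mathbb E|1+\delta k|)^j-\frac1\kappa\Big)+O(g^2)>1.\tag{26}$$

Fix such a $g$.

Cut the sequence $(r_t)$ into blocks, each ending at its first nonzero $\beta_t$. The blocks are i.i.d., and a block has length $j+1$ with probability $\epsilon(1-\epsilon)^j$. Call it *good* if $j\le N$ and the entry $H_j$ formed from its first $j$ matrices is nonzero.

Suppose that $|x|\le\sqrt\epsilon\,|e|$ at the start of a good block. The state $(x',e')$ at its end satisfies

$$|x'|\le B|e|,\qquad|e'|\ge\frac c\epsilon\big(|H_j|-B\sqrt\epsilon\big)|e|,$$

where $B$ does not depend on $\epsilon$, because only finitely many products of the matrices $A(k)$ occur. For the same reason, the nonzero values of $|H_j|$ are bounded away from zero. So for small $\epsilon$ the factor on the right is positive, and $|x'|\le\sqrt\epsilon\,|e'|$. The estimate therefore iterates over consecutive good blocks.

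The expectation of this factor, restricted to good blocks, is

$$\Gamma=c\sum_{j=0}^N(1-\epsilon)^j\,\mathbb E\big[(|H_j|-B\sqrt\epsilon)\mathbf 1_{\{H_j\ne0\}}\big].$$

By (26), $\Gamma>1$ for small $\epsilon$.

Start from $(x_0,e_0)=(0,1)$. If the first $l$ blocks are good, they end by time $l(N+1)$. Independence of the blocks gives

$$\sum_{t\le l(N+1)}\mathbb E|e_t|\ge\Gamma^l\qquad\text{for all }l\ge1.$$

Hence $\mathbb E|e_t|$ is unbounded, and so is $\mathbb E\,\mathcal E_t\ge\mathbb E|e_t|/g$. ∎

### G. Proof of Theorem 5

Choose $\hat k\in\mathbb C$ with $|\hat k|=1/\mu$ and $|\hat k+\alpha|=\alpha$. The square root in $\Psi$ equals $|1+\delta\hat k|$, so $\Psi$ is strictly convex on $[0,1/\kappa)$. Moreover, $\Psi(0)=1$, $\Psi'(0)<0$, and $\Psi(\delta)\to\infty$ as $\delta\uparrow1/\kappa$. Thus $\delta_1$ exists and is unique, with $\Psi<1$ on $(0,\delta_1)$ and $\Psi>1$ on $(\delta_1,1/\kappa)$.

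*(i)* Let $\delta<\delta_1$. Then $\Psi(\delta)<1$, which forces $\delta<1/\alpha$. Define

$$\varphi(s)=\sqrt{1-\delta(1/\alpha-\delta)s^2}+\delta\eta s,$$

where $\eta>\kappa\delta/(1-\kappa\delta)$ is so close to this lower limit that $\varphi(1/\mu)<1$. The function $\varphi$ is concave and $\varphi(0)=1$. Hence $\varphi(s)\le\varphi(1/\mu)$ for every $s\ge1/\mu$ in its domain.

Fix $(x,z)$. For each $r$, averagedness gives $2\langle y,v\rangle\le-\|v\|^2/\alpha$, so

$$\|y+\delta v\|^2\le a^2-\delta(1/\alpha-\delta)\|v\|^2 .$$

If $a>0$, the number $s=\|v\|_{L^2}/a$ therefore lies in the domain of $\varphi$, and $s\ge1/\mu$ by Assumption 9. Jensen's inequality gives

$$\mathbb E\|y+\delta v\|+\delta\eta\,\mathbb E\|v\|\le\varphi(s)\,a\le\varphi(1/\mu)\,a .$$

If $a=0$, then $v=0$ and the outer inequality still holds.

As in (3), we have $a_+\le\|y+\delta v\|+\delta w$ and $\mathbb Ew_+\le cw+\delta g(\mathbb E\|v\|+w)$. For $W=a+\eta w/g$, it follows that

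$$\mathbb EW_+\le\varphi(1/\mu)\,a+\big(c+\delta g(1+1/\eta)\big)\frac{\eta w}{g}.$$

The choice of $\eta$ gives $\kappa\delta(1+1/\eta)<1$, so both coefficients are below $1$. Iterating proves the geometric bound. Then $\mathbb E\sum_t\mathcal E_t<\infty$, which gives almost sure convergence.

*(ii)* Apply Lemma 3 to the constant $k=\hat k$, for which Assumption 9 holds. Condition (13) is immediate if $\kappa\delta\ge1$ or $|1+\delta\hat k|\ge1$. Otherwise, summing the geometric series shows that it is equivalent to $\Psi(\delta)>1$.

*(iii)* Deterministic systems are instances of (12), so (i) and Theorem 2 give $\delta_1\le\delta_\star$.

For $\delta=\delta_\star/(1+\kappa\delta_\star)$, we have $\delta/(1-\kappa\delta)=\delta_\star$. The inequality $\sqrt{1-t}\le1-t/2$ and (11) give

$$\Psi(\delta)\le1-\frac{\delta}{2\mu^2}\Big(\frac1\alpha-\delta-2\kappa\mu\delta_\star\Big)=1-\frac{\delta(\delta_\star-\delta)}{2\mu^2}<1 .$$

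Hence $\delta<\delta_1$. The bound on $\kappa\delta_\star$ follows from (11) and $2\alpha\mu\ge1$. ∎
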